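# Same Records, Different Compositions: How Accurate Single-Actuator Data Must Be in a Linear Switched Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Given exact observations, a collector that switches actuators without resetting can determine how a linear switched system responds when all $m$ actuators act together. We ask how accurate the observations must be. Our systems start from rest and have isotropic mass, damping and background stiffness, capped positive semidefinite actuator effects, and a bounded input.

For unit background and cap, we construct two systems with effects of rank at most one whose all-on step responses differ by a constant, although all their single-actuator records agree to within $\exp(-\Omega(m^{1/3}))$. The power $1/3$ is optimal. In the worst case over the dimension, prediction to a small accuracy $\delta$ takes $\Theta(\log\frac1\delta+m^{1/3}\log^{2/3}\frac1\delta)$ digits of measurement precision for effects of any fixed rank, and $\Theta(\sqrt m\log\frac1\delta)$ digits for unrestricted rank.

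For unrestricted rank, any mass and cap, and collectors that engage up to $k<m$ actuators at once, tolerance $\varepsilon$ leaves a worst-case error of $\varepsilon^{\alpha+o(1)}$. We identify $\alpha$ as a harmonic measure. It tends to $\frac2\pi\arccos(1-k/m)$ as the mass tends to zero and then the cap to infinity.

## 1 Introduction

Compositional world models predict the effect of several actuators from data on each one. Anonymous (2026), henceforth the source paper, shows that success depends on which actuator is observed at which state. In a linear switched class, its Theorem 1 gives two systems that agree on every history confined to a proper subset of the actuators. Its Theorem 2 shows that any ambiguity about composition is exposed by some history that switches among single actuators. This motivates *state-carrying collection* as a physical substitute for restoring arbitrary states. Both theorems assume exact records, which prompts a quantitative question: *how accurate must state-carrying data be to predict a joint response?*

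Existing evidence does not settle this. The source paper observes that its separating signal fades as the dimension grows, and its Appendix G.3 leaves a tight finite-noise trajectory bound open. Chains are also known to make parameter identification exponentially hard (Tsiamis & Pappas, 2021). But a parameter that barely affects the data may barely affect the target too. An obstruction to prediction needs an effect that is nearly invisible under every permitted history and plainly visible under joint actuation.

We ask three questions: does such an effect exist, how well can it be hidden, and what exact exponent relates measurement error to prediction error?

For the first question we use a chain whose links are shared by many actuators. Acting together, they make the chain stiff enough to carry motion to its far end. Acting one at a time, they lose a constant factor at every link, whatever the schedule.

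For the second question we prove matching upper bounds. We assign each actuator direction a depth that measures how weakly the collector can excite it. When the effects have bounded rank, there are too few directions to make every depth stiff.

For the third question we extend a scalar switched oscillator to complex stiffness. Wherever switching can destabilise it, the records bound a Cauchy transform of the difference between two systems. This reduces the problem to potential theory.

**Contributions.** All results concern the isotropic class of Section 2 and the all-on step response. (1) With unit background and cap, we show that state-carrying collection can need precision exponential in $m^{1/3}$ where state restoration needs only polynomial precision (Section 3). (2) In the same setting, we determine the necessary number of digits up to a constant factor, for each fixed rank and for unrestricted rank, and derive sample complexity bounds (Section 4). (3) For unrestricted rank, we determine the exact small-noise exponent (Section 5).

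## 2 Problem Setting

**Systems and histories.** We consider

$$\mu\ddot x+\dot x+\Big(I+\sum_{j=1}^m q_j(t)S_j\Big)x=b\,u(t),\qquad x(0)=\dot x(0)=0. \tag{1}$$

The mass $\mu>0$ and the unit vector $b\in\mathbb R^n$ are known. The symmetric effects $0\preceq S_j\preceq LI$ are unknown. Rescaling brings any positive isotropic background to this form, and $\mu=1$ is the background used in the source paper's Theorem 1.

A *history* consists of a piecewise-constant schedule $q(t)\in\{0,1\}^m$ and a piecewise-continuous input with $|u|\le1$. It has *order* $k$ if $\sum_jq_j\le k$ throughout. Duration and switching are unrestricted, so order one includes every state-carrying history.

**Compositional prediction.** The target is the *all-on step response*, for which $q_j\equiv1$ and $u\equiv1$. We write $T=\sum_jS_j$. For two systems with the same $b$, let $\Delta_k$ be the supremum of $\|x(t)-x'(t)\|_2$ over all times and all histories of order $k$. Let $\Delta_{\rm on}$ be the supremum over time for the target. Define

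$$\mathcal U_{k,r}(\varepsilon)=\sup\{\Delta_{\rm on}:\Delta_k\le\varepsilon\}.$$

The supremum ranges over all $n$, all $b$, and all pairs whose effects have rank at most $r\in\{1,2,\dots,\infty\}$.

If every order-$k$ record is known to tolerance $\varepsilon$, the best worst-case prediction error lies between $\frac12\mathcal U_{k,r}(2\varepsilon)$ and $\mathcal U_{k,r}(2\varepsilon)$. The lower bound holds because two systems are both compatible with their averaged records. The upper bound is achieved by any compatible system.

## 3 State-Carrying Data Can Hide a Large Joint Effect

**Theorem 1 (Close records with distant compositions).** *Let $\mu=L=1$ and $m\ge729$. There exist two systems of the form (1) with $n\le m^{1/3}/3$, differing in one effect, such that:*

*(a) every effect has rank at most one;*

*(b) exact order-one records identify every effect of either system;*

*(c) $\Delta_1\le12\cdot2^{-m^{1/3}/9}$;*

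*(d) $\Delta_{\rm on}\ge1/100$.*

In the construction (Appendix A), the input acts on the first third of a chain and the unknown effect on the last third. Each link has about $m/n$ parallel actuators. With all of them engaged, displacement decays over a length of order $\sqrt{m/n}$, which spans the chain when $n$ is of order $m^{1/3}$. With one engaged at a time, the decay length stays bounded.

State restoration avoids this obstruction. Suppose every response $S_je_i$ is observed to tolerance $\varepsilon$, as in the source paper's balanced design. Two compatible systems then have $\|T-T'\|\le2m\sqrt n\,\varepsilon$. For $\mu=1$, every all-on impulse response has norm at most $\frac2{\sqrt3}e^{-t/2}$, whose integral is below $3$. Hence $\Delta_{\rm on}\le9\|T-T'\|\le18m\sqrt n\,\varepsilon$.

## 4 How Much Precision Composition Requires

Theorem 1 leaves open whether another construction could hide the effect better. Define

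$$\Phi_r(\Lambda)=\min\Big\{\Lambda,\frac{\Lambda^{3/2}}{\sqrt m}\Big\}\quad(r<\infty),\qquad \Phi_\infty(\Lambda)=\frac{\Lambda}{\sqrt m}.$$

In this section and Appendices A–C, the positive constants $c$ and $C$ depend only on $r$.

**Theorem 2 (Cube-root and square-root laws).** *Let $\mu=L=1$ and $r\in\{1,2,\dots,\infty\}$. For all $m\ge2$ and $0<\varepsilon<1$, with $\Lambda=\log(1/\varepsilon)$,*

$$c\,e^{-C\Phi_r(\Lambda)}\le\mathcal U_{1,r}(\varepsilon)\le C\,e^{-c\Phi_r(\Lambda)}.$$

*The lower bound is attained in dimension at most $6\Lambda+12$ by systems that differ in one effect.*

The power $1/3$ in Theorem 1 is therefore optimal for every fixed rank, including the rank-two effects of the source paper. Appendices A and B prove the two bounds.

Inverting them, the tolerance needed for a small error $\delta$ is $\exp(-\Theta(\Lambda_r))$, where

$$\Lambda_r=\log\tfrac1\delta+m^{1/3}\log^{2/3}\tfrac1\delta\quad(r<\infty),\qquad\Lambda_\infty=\sqrt m\,\log\tfrac1\delta.$$

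The same quantities govern random noise. A *reading* is the position at one instant plus independent $\mathcal N(0,I_n)$ noise.

**Corollary 3 (Number of readings).** *Let $\mu=L=1$, $m\ge2$ and $0<\delta\le c$. Suppose an adaptive order-one collector must predict the all-on step response within $\delta$ at all times, with probability at least $3/4$, for every system whose effects have rank at most $r$. For some $b$ in some dimension $n\le C\Lambda_r$, it needs $e^{c\Lambda_r}$ readings. For every $n$ and $b$, $n^Ce^{C\Lambda_r}$ readings suffice.*

The collector in Appendix C repeatedly runs histories that separate two systems still compatible with its data. It is a noisy counterpart of the source paper's certificate.

## 5 The Exact Noise Exponent

We now fix $m$, allow any rank, and let $\varepsilon\to0$. For $z\in\mathbb C$, let $y_z$ solve

$$\mu\ddot y+\dot y+(1+q(t)z)\,y=u(t),\qquad y(0)=\dot y(0)=0, \tag{2}$$

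where $q(t)\in[0,1]$ is piecewise constant and $u$ is real with $|u|\le1$. Put $\Gamma(z)=\sup_{q,u,t}|y_z(t)|$. Three sets determine the exponent:

- the *stability region* $\Omega=\{z:\Gamma(z)<\infty\}$;
- the segment $E=\overline{[0,kL]\cap\Omega}$;
- the parabola $\mathcal P=\{\frac km(\mu\omega^2-1-i\omega):\omega\in\mathbb R\}$, on which the all-on oscillator resonates.

For $z\notin E$, let $h(z)$ be the probability that planar Brownian motion from $z$ reaches $\mathbb C\setminus\Omega$ before $E$. This is a harmonic measure.

**Theorem 4 (Exact exponent).** *For all $\mu,L>0$ and $1\le k<m$,*

$$\lim_{\varepsilon\to0}\frac{\log\mathcal U_{k,\infty}(\varepsilon)}{\log\varepsilon}=\alpha,\qquad\text{where }\ \alpha=\inf_{z\in\mathcal P}h(z).$$

*Moreover,*

$$\lim_{L\to\infty}\lim_{\mu\to0}\alpha=\frac2\pi\arccos\Big(1-\frac km\Big).$$

The exponent is the fraction of measured digits that survive in the prediction. In this limit, single-actuator data retain $2/3$ of their digits for two actuators, about $0.37$ for six, and asymptotically $2\sqrt2/(\pi\sqrt m)$. Appendix D gives the proof.

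## 6 Discussion and Limitations

The lower bounds hold inside the source paper's linear class, so they limit any uniform finite-noise version of its certificate for records collected from rest with bounded input. The upper bounds use the isotropic background. We do not prove them for general mass, damping and stiffness matrices.

All bounds are worst-case, and a particular system may be much easier. The hard pairs use actuators with overlapping effects, and the constants in Theorems 1 and 2 are not optimised. Our collectors may leave all actuators idle, and the upper bound in Theorem 4 uses arbitrarily fast switching. Corollary 3 counts readings and does not bound computation. We make no claim about the source paper's MuJoCo experiments.

## 7 Related Work

**Compositional learning and world models.** The model and the question come from Anonymous (2026). Zhang et al. (2026) show that counterfactual error in a one-step linear Gaussian model can be amplified by the inverse action-excitation margin. Our collector can excite every actuator at full strength, and the loss arises from the states it can prepare.

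**System identification.** Sontag et al. (2009) and Petreczky & Bako (2011) study which inputs identify bilinear and switched systems. Sattar et al. (2026) survey finite-sample theory for bilinear systems. The closest lower bound is that of Tsiamis & Pappas (2021), from whom we take the idea of hiding a parameter behind a weak chain. Their loss is parameter error. Ours is prediction error under the same input channel, which makes the number and rank of the actuators decisive.

**Stable extrapolation.** Fractional error exponents are typical of analytic continuation (Demanet & Townsend, 2019). Brown & Grabovsky (2024) obtain $\frac2\pi\arcsin(1/x_0)$ for extrapolating completely monotone functions from $[0,1]$ to $x_0\ge1$. In those problems the set on which a function is observed is given. Here it must be derived from all switching experiments, which Lemma 7 does.

**Proof techniques.** Appendix B uses John's ellipsoid theorem (John, 1948) and the exponential weights of Combes & Thomas (1973) and Agmon (1982), with weights built from the collector's reachable set. Appendix C uses a determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). The potential theory in Appendix D is classical (Ransford, 1995).

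## 8 Conclusion

We studied how accurate single-actuator records must be to determine a joint response. In the isotropic class, carrying the state across switches removes exact ambiguity but can leave severe ill-conditioning. Its worst-case size follows a cube-root law in the number of actuators for fixed rank and a square-root law for unrestricted rank.

## A Proof of Theorem 1 and the Lower Bound in Theorem 2

**Construction.** Let $n=3N$ and define

$$f_i=e_i-e_{i+1},\qquad\mathcal L=\sum_{i<n}f_if_i^\top,\qquad b=\frac1{\sqrt N}\sum_{i\le N}e_i,\qquad v=\frac1{\sqrt N}\sum_{i>2N}e_i.$$

Both systems share tridiagonal effects $S_1,\dots,S_{m-1}$, chosen below, with norms at most $1/6$ and sum $\kappa\mathcal L$. They differ in $S_m=0$ and $S'_m=vv^\top/6$.

**Close single-actuator records.** Let $\mathcal G$ be convolution with $\frac2{\sqrt3}e^{-t/2}\sin(\sqrt3t/2)$. Its norm on bounded signals is below $3$. For an order-one history with active effect $S(t)$,

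$$x=\sum_{i\ge0}(-\mathcal GS(\cdot))^i\,\mathcal G(bu),$$

and term $i$ has norm at most $3\cdot2^{-i}$.

The vector $v$ vanishes on the first $2N$ coordinates. By induction, for $i\le N$, term $i$ is supported on the first $N+i$ coordinates and is the same in both systems. Summing the two tails gives

$$\Delta_1\le6\cdot2^{-N}. \tag{3}$$

**Distant all-on responses.** The step response converges to $(I+T)^{-1}b$. With $R=(I+\kappa\mathcal L)^{-1}$, the Sherman–Morrison formula gives the difference of the two limits as

$$\frac{Rv\;v^\top Rb}{6+v^\top Rv}.$$

The denominator is at most $7$. Since $R\mathbf 1=\mathbf 1$, we have $\|Rv\|\ge\mathbf 1^\top v/\sqrt n=1/\sqrt3$.

Define $\beta>0$ by $2\kappa(\cosh\beta-1)=1$, so that $\beta\le\kappa^{-1/2}$. Solving the three-term recurrence shows that, for $i\le j$, the entry $R_{ij}$ is a fixed multiple of

$$\cosh\big(\beta(i-\tfrac12)\big)\cosh\big(\beta(n-j+\tfrac12)\big)\in[1,e^{\beta n}].$$

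The rows sum to one, so every entry is at least $e^{-\beta n}/n$. Thus $v^\top Rb\ge e^{-\beta n}/3$, and

$$\Delta_{\rm on}\ge\tfrac1{37}\,e^{-3N/\sqrt\kappa}. \tag{4}$$

**Rank-one effects.** If $3N\le m$, give each link $\lfloor(m-1)/(3N-1)\rfloor\ge m/(6N)$ actuators with effect $f_if_i^\top/12$. Set any remaining shared effects to zero. Then $\kappa\ge m/(72N)$, so

$$\Delta_{\rm on}\ge\tfrac1{37}\exp\big(-25.5\,N^{3/2}/\sqrt m\big). \tag{5}$$

Taking $N=\lfloor m^{1/3}/9\rfloor$ gives parts (a), (c) and (d) of Theorem 1.

For (b), note that $f_N^\top b\ne0$ and $f_i^\top f_{i+1}\ne0$. Products of effects applied to $b$ therefore yield nonzero multiples of every $f_i$, and together with $b$ these span $\mathbb R^n$. By Lemma 5 below, exact records determine all such products. They therefore determine each effect on a spanning set. ∎

**Lower bound in Theorem 2.** Take $N=\lceil\log_2(6/\varepsilon)\rceil$. Then (3) gives $\Delta_1\le\varepsilon$. Also $\Lambda\le N\le2\Lambda+4$, so $\Phi_r(N)\le C(1+\Phi_r(\Lambda))$.

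- If $r=\infty$, use $S_j=\mathcal L/24$ for all $j<m$. Then $\kappa\ge m/48$, and (4) gives the bound.
- If $r<\infty$ and $3N\le m$, then $N^{3/2}/\sqrt m=\Phi_r(N)$, and (5) gives the bound.
- If $r<\infty$ and $3N>m$, then $\Lambda\le\sqrt3\,\Phi_r(N)$, so it suffices to obtain $\Delta_{\rm on}\ge c\varepsilon$. Take $n=1$ and all effects zero except $S'_m=\varepsilon/18$. The series above gives $\Delta_1\le\varepsilon$, and the steady states differ by at least $\varepsilon/19$. ∎

## B Proof of the Upper Bound in Theorem 2

### B.1 From Records to Products of Effects

For a word $w=j_1\cdots j_i$ of length $|w|=i$, write $S_w=S_{j_1}\cdots S_{j_i}$.

**Lemma 5.** *Let $\mu=L=1$. There is an absolute constant $K_0\ge1$ with the following property. For every nonempty $w$ and integer $J\ge0$, some finite linear combination of end positions of order-one histories is within $K_0^{|w|}4^{-J}$ of $S_wb$. The histories and coefficients do not depend on the system. The coefficients have absolute sum at most $K_0^{|w|}4^J$, and the end positions have norm at most $2^J$.*

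*Proof.* Put $S_0=0$, $\tau=1/30$, and

$$\mathsf F_j=\begin{pmatrix}0&I\\-I-S_j&-I\end{pmatrix},\qquad Y_j=e^{\tau\mathsf F_j}-I.$$

Since $\|\mathsf F_j\|\le3$, we have $\|Y_j\|\le1/8$. A unit input of duration $\tau$ with no actuator engaged reaches a phase state $z_0$ with $\|z_0\|\le1$. The logarithmic series gives

$$\mathsf F_j=\frac1\tau\sum_{i\ge1}\frac{(-1)^{i+1}}iY_j^i,\qquad(0,b)=\frac1\tau\sum_{i\ge0}\frac{(-Y_0)^i}{i+1}z_0.$$

Let $P_x$ extract the position. Then $P_x\mathsf F_0(0,y)=y$ and $(\mathsf F_0-\mathsf F_j)\mathsf F_0(0,y)=(0,S_jy)$. Hence $S_wb$ is obtained from $z_0$ by a product of $2|w|+2$ series, each absolutely convergent at radius $1/2$. Multiplying them out gives

$$S_wb=\sum_\sigma a_\sigma P_xY_\sigma z_0,\qquad\sum_\sigma|a_\sigma|2^{-|\sigma|}\le K_0^{|w|},$$

where $\sigma$ ranges over words in $\{0,\dots,m\}$.

The terms with $|\sigma|>J$ contribute at most $K_0^{|w|}4^{-J}$. Each other $Y_\sigma$ expands into $2^{|\sigma|}$ signed products of at most $J$ propagators $e^{\tau\mathsf F_j}$. Each such product has norm at most $2^J$ and continues the history with zero input. The total coefficient weight is at most $K_0^{|w|}4^J$. ∎

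If $\Delta_1\le\varepsilon$, choose $J$ with $4^J\le\varepsilon^{-1/2}<4^{J+1}$. With $K=9K_0$ and $d=\Lambda/2$, the lemma gives

$$\|(S_w-S'_w)b\|\le K^{|w|}e^{-d}\quad\text{for every word }w. \tag{6}$$

Theorem 2 therefore follows from the next statement.

**Proposition 6.** *Let $\mu=L=1$. If two systems with effects of rank at most $r$ satisfy (6) for some $d>0$, then $\Delta_{\rm on}\le Ce^{-c\Phi_r(d)}$.*

### B.2 Reduction to a Resolvent Bound

Combine the systems by setting

$$\mathbf S_j=S_j\oplus S'_j,\qquad\mathbf T=\sum_j\mathbf S_j,\qquad\mathbf b=(b,b)/\sqrt2,\qquad D=(I,-I)/\sqrt2.$$

Then $\|D\|=\|\mathbf b\|=1$, $D\mathbf b=0$, and $\|D\mathbf S_w\mathbf b\|\le K^{|w|}e^{-d}$. Define

$$H(\lambda)=D(\lambda^2+\mathbf T)^{-1}\mathbf b,\qquad B=\sup_{\operatorname{Re}\lambda\ge1/4}|\lambda|\,\|H(\lambda)\|.$$

For $\operatorname{Re}\lambda\ge1/4$ and $\sigma\ge0$, taking the real part of $\bar\lambda(\lambda^2+\sigma)$ gives

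$$|\lambda^2+\sigma|\ge\frac{|\lambda|^2+\sigma}{4|\lambda|}. \tag{7}$$

In particular, $B\le4$.

The difference of the step responses has Laplace transform $2H(\lambda(s))/s$, where $\lambda(s)=\sqrt{(s+1/2)^2+3/4}$. Adding a positive number does not decrease the real part of a principal square root. Hence $\operatorname{Re}\lambda(s)\ge1/4$ whenever $\operatorname{Re}s\ge-1/4$.

Move the inversion contour to $\operatorname{Re}s=-1/4$. The residue at zero is $2H(1)$, and on the new line the integrand is at most $CB/|s|^2$ for all $t\ge0$. Thus $\Delta_{\rm on}\le CB$, and it remains to bound $B$.

### B.3 Unrestricted Rank

The matrix $X=\mathbf T/m$ has spectrum in $[0,1]$ and satisfies $\|DX^i\mathbf b\|\le K^ie^{-d}$. Put $N=\lfloor d/(2\log(6K))\rfloor$. We may assume $N\ge3\sqrt m$, since otherwise $B\le4$ suffices.

Let $Q$ be the shifted Chebyshev polynomial with $Q(\sin^2\theta)=\cos2N\theta$, and put $\sigma_0=-\lambda^2/m$. If $\sin\theta=i\lambda/\sqrt m$, then $\sinh|\operatorname{Im}\theta|\ge1/(4\sqrt m)$. Hence

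$$|Q(\sigma_0)|\ge\sinh\frac{2N}{5\sqrt m}\ge1.$$

Write

$$\frac1{\lambda^2+m\sigma}=P(\sigma)+\frac{Q(\sigma)}{Q(\sigma_0)(\lambda^2+m\sigma)}.$$

Here $P$ is a polynomial of degree less than $N$, and (7) bounds it by $8/|\lambda|$ on $[0,1]$. Its Chebyshev coefficients are at most twice this bound. The $i$th shifted Chebyshev polynomial has monomial coefficients of absolute sum at most $6^i$. So the monomial coefficients of $P$ have absolute sum at most $8\cdot6^N/|\lambda|$.

Substituting $X$ gives

$$B\le8(6K)^Ne^{-d}+\frac4{\sinh(2N/(5\sqrt m))}\le Ce^{-cd/\sqrt m}.$$

### B.4 Bounded Rank

Put $K_1=K\sqrt{2r}$. We may assume

$$K_1\sqrt{2rm}\,e^{-d/4}\le1. \tag{8}$$

Otherwise $d\le C\log(2m)$, so $\Phi_r(d)\le C$ and $B\le4$ suffices.

**Depths.** Factor $\mathbf S_j=V_jV_j^\top$, where $V_j$ has $2r$ columns and norm at most one. Let $\mathcal K_j\subset\mathbb R^{2r}$ be the closed symmetric convex hull of the ball of radius $e^{-d}$ and all vectors $K^{-|w|}V_j^\top\mathbf S_w\mathbf b$, including the one for the empty word. Checking on these generators shows that

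$$V_j^\top\mathbf b\in\mathcal K_j,\qquad V_i^\top V_j\mathcal K_j\subseteq K\mathcal K_i,\qquad\|DV_jy\|\le Ke^{-d}\quad(y\in\mathcal K_j).$$

John's theorem gives a centred ellipsoid with $\mathcal E_j\subseteq\mathcal K_j\subseteq\sqrt{2r}\,\mathcal E_j$. Multiply $V_j$ on the right by an orthogonal matrix so that the axes of $\mathcal E_j$ are the coordinate axes.

Let $v_a$ be the $2rm$ columns of $V=[V_1,\dots,V_m]$, and let $e^{-\ell_a}$ be the corresponding semiaxes. We call $\ell_a$ the *depth* of $v_a$. The three properties above imply

$$|v_a^\top\mathbf b|\le K_1e^{-\ell_a},\qquad|v_a^\top v_{a'}|\le K_1e^{-|\ell_a-\ell_{a'}|},\qquad\|Dv_a\|\le K_1e^{\ell_a-d}. \tag{9}$$

**A weight adapted to the depths.** Put $\eta=1/(300\sqrt{K_1})$ and

$$\varrho(s)=1+\sum_ae^{-|s-\ell_a|/4}.$$

Let $\psi$ be the continuous function that vanishes up to $d/3$, has derivative $\eta/\sqrt\varrho$ on $[d/3,2d/3]$, and equals a constant $\Psi$ afterwards. The integral of $\varrho$ over this interval is at most $d/3+16rm$. Using $\varrho\ge1$ for the upper bound and Jensen's inequality for the lower bound,

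$$\frac d{12}\ge\Psi\ge\frac{\eta\,(d/3)^{3/2}}{\sqrt{d/3+16rm}}\ge c\,\Phi_r(d). \tag{10}$$

Let $G=V^\top V$, $W=\operatorname{diag}(e^{\psi(\ell_a)})$, and $G(\zeta)=W^\zeta GW^{-\zeta}$. Write $\xi=|\ell_a-\ell_{a'}|$. Since $\log\varrho$ is $\frac14$-Lipschitz,

$$|\psi(\ell_a)-\psi(\ell_{a'})|\le\min\Big\{\frac\xi4,\ \frac{\eta\,\xi e^{\xi/8}}{\sqrt{\varrho(\ell_a)}}\Big\}.$$

For $|\operatorname{Re}\zeta|\le1$, (9) then yields

$$|G''(\zeta)_{aa'}|\le\frac{K_1\eta^2\xi^2e^{-\xi/2}}{\varrho(\ell_a)}\le\frac{9K_1\eta^2e^{-\xi/4}}{\varrho(\ell_a)}.$$

The same bound holds with $\varrho(\ell_{a'})$ in the denominator. All absolute row and column sums are therefore at most $9K_1\eta^2=10^{-4}$, and so $\|G''(\zeta)\|\le10^{-4}$.

**Coercivity after weighting.** Fix a complex vector $y$. For real $t$, the matrix $G(it)$ is unitarily similar to $G\succeq0$. Hence $f(t)=y^*G(it)y$ satisfies

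$$0\le f(t)\le\|Vy\|^2+tf'(0)+\tfrac12\,10^{-4}t^2\|y\|^2.$$

The discriminant gives $|y^*G'(0)y|=|f'(0)|\le\sqrt2\cdot10^{-2}\|y\|\|Vy\|$. Taylor's formula along $[0,1]$ now gives

$$|y^*(G(1)-G)y|\le\tfrac1{36}\big(\|y\|\|Vy\|+\|y\|^2\big).$$

Put $\mathcal N(y)^2=|\lambda|^2\|y\|^2+\|Vy\|^2$. Since $|\lambda|\ge1/4$, the last bound is at most $\mathcal N(y)^2/(8|\lambda|)$. By (7), $|y^*(\lambda^2+G)y|\ge\mathcal N(y)^2/(4|\lambda|)$. Therefore

$$|y^*(\lambda^2+G(1))y|\ge\frac{\mathcal N(y)^2}{8|\lambda|}. \tag{11}$$

**Decay from input to output.** Let $y_0=(\lambda^2+G)^{-1}V^\top\mathbf b$ and $y=Wy_0$. Then

$$(\lambda^2+G(1))y=V^\top\mathbf b+g,\qquad g=(W-I)V^\top\mathbf b.$$

The entry $g_a$ vanishes unless $\ell_a>d/3$, in which case (9) and (10) give $|g_a|\le K_1e^{-d/4}$. By (8), $\|g\|\le1$. So (11) gives

$$\frac{\mathcal N(y)^2}{8|\lambda|}\le\|Vy\|+\|y\|\le5\,\mathcal N(y),$$

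and hence $\mathcal N(y)\le40|\lambda|$.

Next, write

$$DVy_0=e^{-\Psi}DVy+DV(W^{-1}-e^{-\Psi}I)y.$$

The diagonal factor has entries in $[0,1]$ that vanish unless $\ell_a<2d/3$. By (8)–(10), the last term has norm at most $K_1\sqrt{2rm}\,e^{-d/3}\|y\|\le e^{-\Psi}\|y\|$. Thus $\|DVy_0\|\le200|\lambda|e^{-\Psi}$.

Finally, $\mathbf T=VV^\top$ and $D\mathbf b=0$ imply $H(\lambda)=-\lambda^{-2}DVy_0$. Hence $B\le200e^{-\Psi}$, and (10) completes the proof of Proposition 6. ∎

## C Proof of Corollary 3

The definitions give $\Phi_r(t\Lambda_r)\le2t\log(1/\delta)$ for $t\le1/2$, and $\Phi_r(t\Lambda_r)\ge t\log(1/\delta)$ for $t\ge1$.

**Necessity.** For small $c$, Theorem 2 supplies a pair in dimension at most $C\Lambda_r$ with $\Delta_1\le\varepsilon=e^{-c\Lambda_r}$ and $\Delta_{\rm on}>2\delta$. Given the past readings and its own randomness, the collector applies the same history to both systems. The chain rule therefore bounds the Kullback–Leibler divergence of $N$ readings by $N\varepsilon^2/2$. Success on both systems requires total variation distance at least $1/2$, so Pinsker's inequality gives $N\ge\varepsilon^{-2}$.

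**Sufficiency.** Take $d=\lceil C\Lambda_r\rceil$ large enough that (6) implies $\Delta_{\rm on}\le\delta$. Since $K\ge9$, condition (6) is automatic for $|w|>d$. It suffices to find a system in the class that matches every true vector $x_w=S_wb$ with $|w|\le d$ to within $e^{-d}$.

Put $R=\lceil C_0mnd\rceil^2$ for a large absolute constant $C_0$, and put $\eta=e^{-d}/(9d\sqrt{Rd})$. A *query* estimates one such $x_w$ to within $\eta$, with failure probability at most $1/(4Rd)$.

To answer a query, apply Lemma 5 with the least $J$ that makes the bias at most $\eta/2$. Sample its histories with probabilities proportional to the absolute coefficients, and average the signed, rescaled readings. By Chebyshev's inequality, a number of readings polynomial in $m$, $n$ and $e^d$ suffices.

Call a system in the class *compatible* if it matches all answers so far to within $\eta$. While two compatible systems differ by more than $e^{-d}$ on some word of length at most $d$, query all nonempty suffixes of that word. Stop after at most $R$ rounds and return any compatible system.

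With probability at least $3/4$, all answers are accurate, so the true system remains compatible. We show that the loop then ends before completing $R$ rounds.

Let $\Sigma_j=\eta^2I+\sum x_wx_w^\top$, summed over the queried words $jw$. For these words, every compatible $S'$ satisfies $\|(S'_j-S_j)x_w\|\le4\eta$. Hence

$$\|(S'_j-S_j)\Sigma_j^{1/2}\|^2\le17\eta^2Rd.$$

In each round, one of the two systems, say $S'$, differs from the truth by more than $e^{-d}/2$ on the chosen word. Telescoping gives a suffix $jw$ with $\|(S'_j-S_j)x_w\|>e^{-d}/(2d)$. Thus $x_w^\top\Sigma_j^{-1}x_w>1$, and the round at least doubles $\det\Sigma_j$.

Completing $R$ rounds would imply $2^R\le(1+Rd/\eta^2)^{mn}$, which is false for large $C_0$. Since $m\le e^{C\Lambda_r}$, the total number of readings is at most $n^Ce^{C\Lambda_r}$. ∎

## D Proof of Theorem 4

Constants in this appendix may depend on $\mu$, $L$, $k$, $m$ and the auxiliary choices made below. They do not depend on $\varepsilon$, $N$ or the dimension.

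### D.1 The Stability Region

Write $p(s)=\mu s^2+s+1$. Both roots of $p(s)+z$ have negative real part exactly when $z$ lies in the convex set

$$\Pi=\{z:1+\operatorname{Re}z>\mu(\operatorname{Im}z)^2\}.$$

Thus $\mathcal P=\frac km\partial\Pi$. Taking $q\equiv1$ in (2) shows that $\Omega\subseteq\Pi$. Rescaling $q$ shows that $\Omega$ is star-shaped about $0\in\Omega$.

For $z\in\Omega$, a complex forcing $f$ produces a response of size at most $2\Gamma(z)\|f\|_\infty$. Treating $q(z-z')y_{z'}$ as a forcing gives $\Gamma(z')\le2\Gamma(z)$ whenever $|z'-z|\le1/(4\Gamma(z))$. So $\Omega$ is open, and $\Gamma$ is bounded on its compact subsets.

Each boundary point of $\Omega$ starts a ray in the complement and is therefore regular for the Dirichlet problem. Hence $h$ is continuous off $E$. Also $h(z)\to1$ as $|z|\to\infty$, because $E$ is bounded and the complement of $\Omega$ contains a half-plane.

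**Lemma 7 (What switching reveals).** *Let $z_i$ be finitely many distinct real numbers with nonzero real weights $c_i$. Suppose $Y=\sum_ic_iy_{z_i}$ satisfies $|Y(t)|\le\varepsilon$ for all $q$, $u$ and $t$. Then every $z_i$ lies in $\Omega$, and*

$$F(\zeta)=\sum_i\frac{c_i}{\zeta-z_i}$$

*satisfies $|F(\zeta)|\le\varepsilon$ for every $\zeta\notin\Omega$.*

*Proof.* Continue any history for one time unit with $q=1$ and $u=0$. The polynomials $p+z_i$ have pairwise disjoint root sets. So the linear map from the state $(y_{z_i},\dot y_{z_i})_i$ to the continued signal $Y$ is injective. That state is therefore bounded over all histories, which gives $z_i\in\Omega$.

Now fix $\zeta\notin\Omega$. The function $w=\sum_ic_iy_{z_i}/(\zeta-z_i)$ is bounded by some $M$ over all histories. By (2),

$$\mu\ddot w+\dot w+(1+q\zeta)w=F(\zeta)\,u+qY.$$

For fixed $q$ and $t$, put $\gamma=\sup_u|y_\zeta(t)|<\infty$. The forcing $qY$ is real and bounded by $\varepsilon$, so it contributes at most $\varepsilon\gamma$ to $w(t)$. Taking the supremum over $u$ gives $(|F(\zeta)|-\varepsilon)\gamma\le M$. Since $\zeta\notin\Omega$, the quantity $\gamma$ is unbounded over $q$ and $t$. Hence $|F(\zeta)|\le\varepsilon$. ∎

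### D.2 Upper Bound

**Reduction to a scalar problem.** Suppose $\Delta_k\le\varepsilon<1$, and put $Z=\frac kmT$ and $Z'=\frac kmT'$. Cycle through the $m$ cyclic windows of $k$ consecutive actuators, giving each a time fraction $q/m$ and idling otherwise. As the period tends to zero, the Lie product formula shows that the trajectory converges to the one with stiffness $I+q(t)Z$. Hence $\|(y_Z(t)-y_{Z'}(t))b\|\le\varepsilon$ for every choice of $q$ and $u$ in (2).

Fix a real unit vector $e$. The spectral theorem gives distinct $z_i\in[0,kL]$ and nonzero real weights with $\sum|c_i|\le2$ such that, for every function $f$,

$$e^\top(f(Z)-f(Z'))b=\sum_ic_if(z_i).$$

By Lemma 7, all $z_i$ lie in $E$, and $|F|\le\varepsilon$ off $\Omega$.

**Propagation to the parabola.** Fix $\beta<\alpha$. A Brownian path from outside $\frac km\Pi$ must cross $\mathcal P$ to reach $E$. The strong Markov property therefore gives $h\ge\alpha$ outside $\frac km\Pi$. So $E\cup\{h\le\beta\}$ is a compact subset of $\frac km\Pi$. Choose a contour $\mathcal C\subset\frac km\Pi$ that surrounds it.

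For $0<\eta\le1$, define $h_\eta$ as we defined $h$, with $E$ replaced by its closed $\eta$-neighbourhood. These functions are continuous off that neighbourhood and increase to $h$ as $\eta\to0$. By compactness, $h_\eta>\beta$ on $\mathcal C$ for some $\eta$.

We have $|F|\le2/\eta$ at distance at least $\eta$ from $E$, and $\log|F|$ is subharmonic there. The maximum principle, in the form of the two-constants theorem, gives

$$|F|\le(2/\eta)\,\varepsilon^{h_\eta}\le(2/\eta)\,\varepsilon^\beta\quad\text{on }\mathcal C.$$

Let $\phi_t(z)$ be the solution of (2) with $q\equiv u\equiv1$. It is entire in $z$, and it is bounded uniformly in $t$ on compact subsets of $\Pi$. The all-on responses satisfy

$$e^\top(x(t)-x'(t))=\sum_ic_i\,\phi_t(mz_i/k)=\frac1{2\pi i}\oint_{\mathcal C}\phi_t(m\zeta/k)F(\zeta)\,d\zeta.$$

Thus $\mathcal U_{k,\infty}(\varepsilon)\le C\varepsilon^\beta$ for every $\beta<\alpha$.

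### D.3 Lower Bound

Fix a nondegenerate segment $E'=[0,e']$ strictly shorter than $E$, so that $E'\subset\Omega$ and $e'<kL$. Fix $s$ with $\operatorname{Re}s>0$, and put $z_*=-\frac kmp(s)\notin E$.

**From weights to systems.** Suppose that finitely many $z_i\in E'$ and real weights with $\sum|c_i|\le1$ satisfy $|\sum c_iy_{z_i}(t)|\le\varepsilon$ for all $q$, $u$ and $t$. We claim that

$$\mathcal U_{k,\infty}(\varepsilon)\ge c\,|F(z_*)|. \tag{12}$$

Add two opposite weights at $0$ to make $\sum|c_i|=1$. Set

$$Z=\operatorname{diag}(z_i),\qquad b_i=\sqrt{|c_i|},\qquad v_i=\operatorname{sign}(c_i)\sqrt{|c_i|}.$$

Let $S_j=Z/k$ for all $j$, and change only the last effect to $S'_m=Z/k+\theta vv^\top$. Here $\theta=\min\{L-e'/k,\,1/(2\Gamma_0)\}$ and $\Gamma_0=\sup_{E'}\Gamma$.

For an order-$k$ history, put $q=\frac1k\sum_jq_j$. Then $v^\top x=\sum c_iy_{z_i}$, so $|v^\top x|\le\varepsilon$. The difference $x'-x$ solves the first system with forcing $-\theta q_mv\,v^\top x'$. On every finite interval, therefore,

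$$\sup\|x'-x\|\le\theta\Gamma_0\big(\varepsilon+\sup\|x'-x\|\big).$$

This gives $\Delta_k\le\varepsilon$.

The all-on difference $x-x'$ has Laplace transform

$$\frac\theta s(p(s)+T')^{-1}v\;v^\top(p(s)+T)^{-1}b=-\frac{\theta k}{sm}F(z_*)\,(p(s)+T')^{-1}v.$$

Its norm is at most $\Delta_{\rm on}/\operatorname{Re}s$. Since $\|(p(s)+T')^{-1}v\|\ge1/(|p(s)|+mL)$, the claim (12) follows.

**Choosing the weights.** A single weight $\varepsilon/\Gamma(0)$ at $0$ gives $\mathcal U_{k,\infty}(\varepsilon)\ge c\varepsilon$. This settles the case $\alpha=1$, so assume $\alpha<1$.

Define $h'$ as we defined $h$, with $E'$ in place of $E$. Brownian motion almost surely misses the right endpoint of $E$, so $h'\to h$ pointwise as $E'$ increases to $E$. By continuity of $h$, we can choose $s$ near the imaginary axis and then $E'$ so that $h'(z_*)$ is arbitrarily close to $\alpha$. Fix $\beta$ with $h'(z_*)<\beta<1$.

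The domain $\Omega\setminus E'$ is doubly connected with nondegenerate boundary components. It has a conformal map $\chi$ onto an annulus $\{\rho<|\chi|<1\}$ with $|\chi|=\rho^{h'}$. For $f$ analytic near $E'$, consider

$$f\longmapsto\frac1{2\pi i}\oint f(z)\chi(z)^N\,dz$$

on a small contour around $E'$. Shrinking the contour bounds this functional by $(e'/\pi)\max_{E'}|f|$. By the Hahn–Banach and Riesz theorems, it is given by a complex measure $\nu_N$ on $E'$ of total variation at most $e'/\pi$.

Now enlarge the contour to the level curve $\{h'=\beta\}$, which is compact in $\Omega$ and encloses $z_*$. Since $y_z(t)$ is entire in $z$,

$$\Big|\int y_z(t)\,d\nu_N(z)\Big|\le C\rho^{\beta N},\qquad\int\frac{d\nu_N(z)}{z_*-z}=\chi(z_*)^N+O(\rho^{\beta N}).$$

The first bound is uniform in $q$, $u$ and $t$. It also holds for the real and imaginary parts of $\nu_N$, because $y_z$ is real on $E'$. For large $N$, one of these parts makes the second integral at least $c\rho^{Nh'(z_*)}$ in modulus.

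By Cauchy's estimates, all the integrands are uniformly Lipschitz on $E'$. We can therefore move the mass of that part to a sufficiently fine finite grid and divide by a constant to obtain admissible weights. Then (12) gives

$$\mathcal U_{k,\infty}(C\rho^{\beta N})\ge c\rho^{Nh'(z_*)}\quad\text{for all large }N.$$

By monotonicity, $\limsup_{\varepsilon\to0}\log\mathcal U_{k,\infty}(\varepsilon)/\log\varepsilon\le h'(z_*)/\beta$. Letting $\beta\to1$ and $h'(z_*)\to\alpha$ proves the first assertion of Theorem 4.

### D.4 The Small-Mass Limit

Let $\mathbb H=\{\operatorname{Re}z>-1\}$, which contains $\Omega$. We first show that each compact subset of $\mathbb H$ lies in $\Omega$ for small $\mu$.

On such a set, $a(t)=1+q(t)z$ satisfies $\operatorname{Re}a\ge a_0>0$ and $|a|\le a_1$. The function $w=y+\mu\dot y$ obeys $\dot w+aw=u+\mu a\dot y$. In supremum norms on a finite interval,

$$\|y\|\le\|w\|\le\frac{1+\mu a_1\|\dot y\|}{a_0},\qquad\|\dot y\|\le1+a_1\|y\|.$$

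These inequalities bound $y$ uniformly once $\mu a_1^2<a_0$.

Let $h_L$ be the probability of leaving $\mathbb H$ before hitting $[0,kL]$. For small $\mu$, we have $E=[0,kL]$ and $h\ge h_L$. A path that hits $E$ before leaving $\mathbb H$ stays until then in a compact subset of $\mathbb H$. Hence $h\to h_L$ pointwise on $\mathbb H\setminus E$. The convergence is locally uniform because the functions are bounded and harmonic.

The parabolas converge locally to the line $\operatorname{Re}z=-k/m$, and $h_L\to1$ at infinity. Therefore $\lim_{\mu\to0}\alpha$ is the infimum of $h_L$ on this line.

As $L\to\infty$, $h_L$ decreases to the corresponding function $h_\infty$ for the slit $[0,\infty)$. The substitution $1+z=\cos(\vartheta+i\xi)$ maps the strip $0<\vartheta<\pi/2$ conformally onto $\mathbb H\setminus[0,\infty)$, and $h_\infty=2\vartheta/\pi$.

On the line, $\cos\vartheta\cosh\xi=1-k/m$, so $\vartheta$ is smallest at $\xi=0$. The infimum of $h_L$ thus lies between $h_\infty(-k/m)$ and $h_L(-k/m)$. It converges to

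$$h_\infty(-k/m)=\frac2\pi\arccos\Big(1-\frac km\Big).\qquad∎$$
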